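# Spacing Test for Generalized Lasso: Exact or of Size One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacing test computes a selective $p$-value from three consecutive knots of a regularization path. Tasaka and Suzuki (2025) proved that it is exact for the one-dimensional fused lasso. They asked on which other graphs it is exact, and whether it remains valid on the rest. We answer both questions. For every design and penalty matrix, along the solution path or along LARS, the test is either exact at all steps or has worst-case selective type I error equal to one at some step. Among connected graphs with at least eight vertices, it is exact precisely on paths, cycles, and complete graphs with a matching or one of five small subgraphs removed. On a two-dimensional grid it fails at the second step. For the lasso with full column rank, it is exact precisely when the inverse Gram matrix is diagonally dominant. We also construct graphs, and LARS designs with unit-norm columns, on which the test rejects a true null hypothesis at a prespecified step with unconditional probability arbitrarily close to one.

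## 1 Introduction

The fused lasso on a graph divides the vertices into connected blocks and fits a constant on each. As the tuning parameter $\lambda$ decreases, blocks split, and one would like to know whether a given split reflects a difference in the mean. A valid test must allow for the fact that the data chose the split. Post-selection inference does so by truncating the normal reference distribution to the values that lead to the same selection.

The truncation limits can be laborious to find. The spacing test of Tibshirani et al. (2016, Section 5.4) replaces them at step $k$ by the neighboring knots $\lambda_{k+1}$ and $\lambda_{k-1}$. Tasaka and Suzuki (2025) showed that on a chain these are the true limits. They closed with two questions. Which other graphs share this property? Where it fails, does the three-knot formula still control the selective type I error?

In this paper we show that the formula is valid at all steps only if it is exact at all steps. Otherwise there is a selection, conditional on which a true null hypothesis is rejected with probability arbitrarily close to one, at any nominal level (Theorem 1). This holds for every generalized lasso and for least angle regression (LARS) with every design.

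We then determine which case occurs (Theorems 2 and 3). A graph is in the exact case if and only if, for each edge, at most two other vertices are adjacent to exactly one of its endpoints. We also obtain criteria for regression and for serially correlated errors. For almost every regression design of full column rank, we locate the first failing step.

The selection in Theorem 1 may be rare, but the failure extends to likely events. On every graph outside the exact case, the level is exceeded for a split that occurs with probability close to $1/2$ (Theorem 4). On suitable graphs, the test rejects with probability close to one under the global null, with no conditioning (Theorem 5).

### 1.1 Related work

We use the selective type I error of Fithian et al. (2014) and the polyhedral lemma of Lee et al. (2016). Hyun et al. (2018) gave exact polyhedral tests for the generalized lasso. The spacing test grew out of the covariance test of Lockhart et al. (2014), and G'Sell et al. (2016) used it in stopping rules. Its guarantee in Tibshirani et al. (2016) is conditional on a reduced event that approximates the selection. Our results concern the selection actually made and do not contradict that guarantee.

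Earlier exactness results are sufficient conditions. Taylor et al. (2016) treated the first knot, and Tasaka and Suzuki (2025) the chain. Azaïs and De Castro (2022) obtained the joint law of the LARS knots under a form of the irrepresentable condition of Zhao and Yu (2006). Proposition 1 below is a geometric version of these last two results. Our main contribution is the converse.

Our condition on faces appears as (MINSUB) in the work of Burger et al. (2016) on spectral decompositions. Conditions under which a path never drops a variable include the positive cone condition (Efron et al., 2004), diagonal dominance (Tibshirani and Taylor, 2011; Duan et al., 2012), and the agglomerative condition of Bach (2011). Hocking et al. (2011) and Chiquet et al. (2017) studied this property on complete graphs.

Section 2 describes the paths and the test. Section 3 proves the dichotomy and the criteria. Section 4 studies calibration with little or no conditioning and works through an example.

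## 2 Preliminaries

We observe $y\sim N(\mu,\sigma^2I_n)$ with $\sigma$ known. We write $\operatorname{ri}$ for relative interior, $\operatorname{aff}$ for affine hull, and $\Phi$ for the standard normal distribution function.

### 2.1 Generalized lasso and LARS

For a design $X\in\mathbb R^{n\times p}$ and a penalty matrix $D\in\mathbb R^{q\times p}$, the generalized lasso is
$$
\hat\beta(\lambda)\in\operatorname*{argmin}_{\beta}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|D\beta\|_1 .
$$
The lasso has $D=I$. The fused lasso on a graph has $X=I$, with $D$ the oriented incidence matrix.

Define the polytope
$$
C=\{u\in\operatorname{col}(X): X^\top u\in D^\top[-1,1]^q\}.
$$
By the optimality conditions, $X\hat\beta(\lambda)=P_Xy-\lambda u(\lambda)$, where $P_X$ projects onto $\operatorname{col}(X)$ and $u(\lambda)$ is the point of $C$ nearest to $y/\lambda$ (Tibshirani and Taylor, 2012). Only the projection of $y$ onto the span of $C$ affects $u(\lambda)$. We therefore work in that span, where $0$ is an interior point of $C$.

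**Faces.** Faces are nonempty and include $C$ itself. For a face $F$, let $P_F$ be the orthogonal projection onto the subspace parallel to $F$, and let $\mathcal N_F$ be the normal cone of $C$ along $F$. The *foot* $o_F$ is the point of $\operatorname{aff}F$ nearest to the origin, so $P_Fo_F=0$.

Suppose that $F$ is a facet of a face $G$. Let $e=e(G,F)$ be the unit outer normal of $F$ within $G$, and let $h=h(G,F)$ be the value of $e^\top u$ on $F$. Then
$$
o_F=o_G+he,\qquad P_G=P_F+ee^\top. \tag{2.1}
$$
The cone $\mathcal N_F$ spans $\ker P_F$, and its faces are the cones $\mathcal N_G$ with $G\supseteq F$ (Ziegler, 1995, Lecture 7). Thus
$$
\begin{aligned}
G&=\{u\in\operatorname{aff}G:\ e(G,F)^\top u\le h(G,F)\text{ for all facets }F\text{ of }G\},\\
\mathcal N_F&=\{v\in\ker P_F:\ e(G,F)^\top v\ge0\text{ for all }G\text{ having }F\text{ as a facet}\}.
\end{aligned}\tag{2.2}
$$

**The solution path.** Every vector is uniquely the sum of a point of $C$ and a normal vector at that point. Hence the space is partitioned into

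- open convex *cells* $\operatorname{ri}F+\operatorname{ri}\mathcal N_F$;
- *walls* $\operatorname{ri}F+\operatorname{ri}\mathcal N_G$, where $F$ is a facet of $G$;
- finitely many convex sets of codimension at least two.

The point $y/\lambda$ lies in the cell of $F$ exactly when
$$
o_F+P_Fy/\lambda\in\operatorname{ri}F,\qquad (I-P_F)y-\lambda o_F\in\operatorname{ri}\mathcal N_F, \tag{2.3}
$$
and the first expression is then $u(\lambda)$.

A wall lies in the hyperplane $e^\top x=h$. The cell of $G$ is on the side $e^\top x<h$, and the cell of $F$ is on the other side. Call $y$ *generic* if its ray meets only cells and walls with $h\neq0$. All $y$ outside finitely many hyperplanes are generic.

For generic $y$, the point $y/\lambda$ visits the cells of faces $F_0=C,F_1,F_2,\dots$ as $\lambda$ decreases. It crosses walls at the *knots* $\lambda_1>\lambda_2>\cdots$, which are the values where the fit changes slope. A wall is crossed at
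$$
\lambda=\eta^\top y,\qquad \eta=e/h. \tag{2.4}
$$
If $h>0$, the crossing goes from $G$ to $F$ and is called an *entry*. If $h<0$, it goes from $F$ to $G$ and is called an *exit*. We put $\lambda_0=\infty$, and $\lambda_{k+1}=0$ if $\lambda_k$ is the last knot.

For the lasso, an entry adds a variable, and $\eta^\top\mu$ is proportional to its partial regression coefficient. On a graph, an entry splits a block in two, and $\eta^\top\mu$ is proportional to the difference between the averages of $\mu$ on the two parts. An exit merges two blocks.

**The LARS path.** LARS ignores the second condition in (2.3). On a face $F$ it follows $u(\lambda)=o_F+P_Fy/\lambda$ until it reaches the boundary of $F$. For almost every $y$ this happens in the relative interior of a facet with $h>0$, which becomes the next face. All steps are entries. For $D=I$ this is the algorithm of Efron et al. (2004).

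### 2.2 Post-selection inference

A *history* is a sequence $\mathcal F=(F_0,\dots,F_k)$ that the path follows with positive probability. When all its steps are entries, it records the first $k$ signed entries. For a wall with $h\ne0$, let $E(G,F)$ be the set of $y$ such that $t=\eta^\top y$ is positive and
$$
o_F+P_Fy/t\in\operatorname{ri}F,\qquad (I-P_G)y-t\,o_G\in\operatorname{ri}\mathcal N_G. \tag{2.5}
$$
These conditions say that the ray of $y$ crosses the wall. For LARS, omit the second condition. In both cases $E(G,F)$ is given by finitely many strict homogeneous linear inequalities.

Write $\eta_\ell$ and $E_\ell$ for the vector and cone of step $\ell$. Since cells and faces are convex, the selection event of $\mathcal F$ is, up to a null set, the open convex polyhedral cone
$$
K(\mathcal F)=\{\eta_1^\top y>\dots>\eta_k^\top y\}\cap E_1\cap\dots\cap E_k. \tag{2.6}
$$

Suppose that step $k$ is an entry. Put $\eta=\eta_k$, and let $z$ be the component of $y$ orthogonal to $\eta$. Given $z$ and $y\in K(\mathcal F)$, the statistic $\lambda_k=\eta^\top y$ has the law $N(\eta^\top\mu,\sigma^2\|\eta\|^2)$ truncated to an interval with endpoints $\nu^-(z)$ and $\nu^+(z)$ (Lee et al., 2016).

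### 2.3 Spacing test

Let $\omega_k=\|\eta\|^{-1}$. The three-knot formula for $H_0:\eta^\top\mu=0$ is
$$
T_k=\frac{\Phi(\omega_k\lambda_{k-1}/\sigma)-\Phi(\omega_k\lambda_k/\sigma)}{\Phi(\omega_k\lambda_{k-1}/\sigma)-\Phi(\omega_k\lambda_{k+1}/\sigma)}. \tag{2.7}
$$
Its *selective size* at level $\alpha$ for the history $\mathcal F$ is
$$
\sup_{\mu:\,\eta^\top\mu=0}\ \Pr\nolimits_\mu\{T_k\le\alpha\mid y\in K(\mathcal F)\}.
$$

The right side of (2.7) increases with $\lambda_{k-1}$, and $e^{x^2/2}\{1-\Phi(x)\}$ decreases with $x$. These facts give the first bound below. The second, for $k\ge2$, follows from the concavity of $\Phi$ on $[0,\infty)$:
$$
T_k\le\exp\Big\{-\frac{\omega_k^2(\lambda_k^2-\lambda_{k+1}^2)}{2\sigma^2}\Big\},\qquad
T_k\le\frac{\lambda_{k-1}-\lambda_k}{\lambda_{k-1}-\lambda_{k+1}}. \tag{2.8}
$$

## 3 PSI for the generalized lasso

Call a face $G$ *good* if $o_G\in G$, and *bad* otherwise. By (2.2), $G$ is bad exactly when $h(G,F)<0$ for some facet $F$. In particular, every exit leads into a bad face. Vertices and $C$ itself are good.

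Let $k^*$ be the smallest codimension of a bad face, with $k^*=\infty$ if there is none. The results of this section hold for both paths.

### 3.1 Good faces make the knots the endpoints

**Proposition 1.** *If $k\le k^*$, then $\nu^-(z)=\lambda_{k+1}$ and $\nu^+(z)\le\lambda_{k-1}$, and the selective size at step $k$ is at most $\alpha$. If $k<k^*$, then $\nu^+(z)=\lambda_{k-1}$, and $T_k$ is uniform under $H_0$ given the history and $z$.*

*Proof.* An exit at step $\ell\le k+1$ would lead into a bad face of codimension at most $k-1<k^*$. So the two paths agree down to $\lambda_{k+1}$, and we may use LARS.

Put $\lambda_\ell=\eta_\ell^\top y$ and $u_\ell=o_{F_\ell}+P_{F_\ell}y/\lambda_\ell$. By (2.1),
$$
u_{\ell-1}=o_{F_{\ell-1}}+\frac{\lambda_\ell}{\lambda_{\ell-1}}\,(u_\ell-o_{F_{\ell-1}}). \tag{3.1}
$$
Suppose that $2\le\ell\le k$, $\lambda_{\ell-1}>\lambda_\ell>0$ and $u_\ell\in\operatorname{ri}F_\ell$. Both $u_\ell$ and $o_{F_{\ell-1}}$ lie in $F_{\ell-1}$. The inequality for the facet $F_\ell$ is strict at the foot because $h>0$. Every other facet inequality is strict at $u_\ell$. Hence $u_{\ell-1}\in\operatorname{ri}F_{\ell-1}$, and $E_1,\dots,E_{k-1}$ are redundant in (2.6).

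The earlier knots and $P_{F_k}y$ are functions of $z$. The admissible values of $\eta^\top y$ are therefore
$$
\{t\in(0,\lambda_{k-1}):\ o_{F_k}+P_{F_k}y/t\in\operatorname{ri}F_k\}.
$$
The lower end of this interval is $\lambda_{k+1}$ by the definition of LARS. If $F_k$ is good, increasing $t$ moves the point toward $o_{F_k}\in F_k$, so the upper end is $\lambda_{k-1}$. The claims about $T_k$ follow from the truncated normal law and the monotonicity of (2.7) in $\lambda_{k-1}$. ∎

### 3.2 A bad face raises the lower endpoint

We first show that any additional lower constraint on $\lambda_k$ forces size one.

**Lemma 1.** *Let $\mathcal F$ end with an entry from $G$ to $F$. Suppose that $y_1\in K(\mathcal F)$ and that, for some $s>0$, the point $y_0=y_1-s\eta$ lies in $E(G,F)$ but not in $K(\mathcal F)$. Then there are $c>0$ and a vector $m$ with $\eta^\top m=0$ such that*
$$
\Pr\nolimits_{\mu=Mm}\{\lambda_k^2-\lambda_{k+1}^2\ge cM^2\mid y\in K(\mathcal F)\}\to1\qquad(M\to\infty).
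$$
*In particular, the selective size for $\mathcal F$ is one at every level $\alpha>0$.*

*Proof.* Write $K=K(\mathcal F)$, and let $y^*$ be the point where the segment from $y_1$ to $y_0$ leaves $K$. Some defining inequality $b^\top x<0$ of $K$ is an equality at $y^*$. Since it is strict at $y_1$, we have $b^\top\eta<0$. By convexity $y^*\in E(G,F)$, so $t^*=\eta^\top y^*>0$. Set
$$
m=y^*+\kappa b,\qquad \kappa=-t^*/(b^\top\eta)>0.
$$
Then $\eta^\top m=0$. For $x\in K$,
$$
\|x-m\|^2-\|y^*-m\|^2=\|x-y^*\|^2-2\kappa b^\top x\ge\|x-y^*\|^2. \tag{3.2}
$$
Given $y\in K$, the vector $y/M$ has density proportional to $\exp\{-M^2\|x-m\|^2/(2\sigma^2)\}$ on $K$. Every neighborhood of $y^*$ meets $K$ in a set of positive measure. With (3.2), this shows that $y/M\to y^*$ in conditional probability.

Since $y^*\in E(G,F)$ and the step is an entry, (2.3) holds for $y^*$ at some $\lambda'\in(0,t^*)$. For LARS only its first condition is needed. Condition (2.3) is open in $y$, and for fixed $y$ it holds on an interval of values of $\lambda$. So every $x\in K$ near $y^*$ has $\lambda_{k+1}\le\lambda'$, while $\lambda_k$ is near $t^*$. Knots are positively homogeneous in $y$, which gives the displayed limit. The last claim follows from (2.8). ∎

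We next construct such a selection. Let $G$ be a bad face and $F$ a facet of $G$ with $h=h(G,F)>0$ and normal $e$. For a vector $w$ parallel to $F$, put
$$
u_G(t)=o_G+t\,he+w,\qquad u_F(t)=o_F+w/t .
$$
These will be the values of $u(\lambda)$ at the knots $\lambda_{k-1}=1$ and $\lambda_k=t$.

**Lemma 2.** *Suppose that for some $w$ and some $0<t_0<t_1<1$,*
$$
u_F(t_0),\,u_F(t_1)\in\operatorname{ri}F,\qquad u_G(t_1)\in\operatorname{ri}G,\qquad u_G(t_0)\notin G. \tag{3.3}
$$
*Then Lemma 1 applies to a history whose last two steps are entries into $G$ and $F$.*

*Proof.* We first note that every face $J\ne C$ is a facet of a face $J'$ with $h(J',J)>0$. Indeed, each nonzero $v\in\mathcal N_J$ satisfies $v^\top o_J=\max_{u\in C}v^\top u>0$. Hence $o_J\neq0$ and $-o_J\notin\mathcal N_J$. By (2.2), some $J'$ has $h(J',J)=e(J',J)^\top o_J>0$.

*The solution path.* Choose $G'$ with $h(G',G)>0$, take $v\in\operatorname{ri}\mathcal N_{G'}$, and put $y(t)=v+u_G(t)$. The knots (2.4) of $y(t)$ for the pairs $(G',G)$ and $(G,F)$ are $1$ and $t$. The two expressions in (2.5) are
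$$
u_G(t)\ \text{ and }\ v\quad\text{for }(G',G),\qquad\quad u_F(t)\ \text{ and }\ v+(1-t)o_G\quad\text{for }(G,F).
$$
The last vector has inner product $(1-t)h(G',G)>0$ with $e(G',G)$. Every other inequality for $\mathcal N_G$ in (2.2) is strict at $v$. After replacing $v$ by a large multiple, the last vector therefore lies in $\operatorname{ri}\mathcal N_G$ for $t=t_0$ and $t=t_1$.

Take a generic $y_1$ close to $y(t_1)$. Its path visits $G',G,F$ consecutively. Let $\mathcal F$ be its history up to $F$. The point $y_0=y_1-(t_1-t_0)he$ is close to $y(t_0)$, so it lies in $E(G,F)$. It does not lie in $E(G',G)$, because $u_G(t_0)$ is outside the closed set $G$. Since $he=h^2\eta$, Lemma 1 applies.

*The LARS path.* By the first paragraph, there is a chain $C=F_0\supset\dots\supset F_{k-1}=G$ of successive facets with all $h>0$. Put $F_k=F$, $\lambda_{k-1}=1$, and
$$
y(t)=u_G(t)+\sum_{\ell=1}^{k-2}(\lambda_\ell-1)(o_{F_\ell}-o_{F_{\ell-1}}).
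$$
The knots (2.4) of $y(t)$ along this chain are $\lambda_1,\dots,\lambda_{k-1},t$.

Set $t=t_1$ and choose $\lambda_{k-2},\dots,\lambda_1$ in turn, each slightly larger than the next knot. By (3.1), $u_{\ell-1}$ results from moving $u_\ell\in\operatorname{ri}F_\ell$ a short distance toward $o_{F_{\ell-1}}$. Since $h>0$, it lies in $\operatorname{ri}F_{\ell-1}$. Thus $y(t_1)\in K(\mathcal F)$. By (3.3), $y(t_0)$ lies in $E(G,F)$ but not in $K(\mathcal F)$. ∎

### 3.3 The dichotomy

**Theorem 1 (Exact or of size one).** *For every $X$ and $D$, and for either path, exactly one of the following holds.*

1. *Every face of $C$ is good. Almost surely all steps are entries. At every step the truncation endpoints are $\lambda_{k+1}$ and $\lambda_{k-1}$, and $T_k$ is uniform under $H_0$ given the history and $z$.*
2. *Some face is bad. There is a history, whose last two steps are entries, for which the selective size of $T_k$ is one at every level $\alpha\in(0,1)$.*

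*Proof.* If every face is good, apply Proposition 1.

Otherwise, let $G$ be a bad face that is minimal under inclusion. A ray from $o_G$ through a point of $\operatorname{ri}G$ eventually leaves $G$, and it does so through a facet $F$ with $h(G,F)>0$. By minimality, $o_F\in F$. Fix $x\in\operatorname{ri}F$ and put $w=t_0(x-o_F)$. Then
$$
u_G(t_0)=o_G+t_0(x-o_G),
$$
which is outside $G$ for small $t_0>0$. For all $t\ge t_0$,
$$
u_F(t)=o_F+(t_0/t)(x-o_F)\in\operatorname{ri}F .
$$
Finally, $u_G(t)=u_F(1)-(1-t)he$ lies in $\operatorname{ri}G$ for $t$ slightly below $1$. So (3.3) holds, and Lemmas 1 and 2 finish the proof. ∎

We call case 1 the *exact case*. It holds if and only if the solution path almost surely has no exits, since a wall with $h<0$ is crossed for an open set of $y$. The proof uses only that $C$ is a polytope with $0$ in its interior, so it covers every polyhedral norm penalty.

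For LARS there is also a dichotomy for each separate history. Either Lemma 1 applies, or $\nu^-=\lambda_{k+1}$ and $\nu^+\le\lambda_{k-1}$ throughout the selection event. The selective size is thus one or at most $\alpha$.

Lemma 1 affects two related tests as well. The other version of the spacing test (Tibshirani et al., 2016, Section 5.3) has a $p$-value no larger than $T_k$. The covariance statistic $\omega_k^2\lambda_k(\lambda_k-\lambda_{k+1})/\sigma^2$ diverges under the same null means. Both have selective size one for LARS in case 2.

### 3.4 Which problems are exact

In the rest of this section, $X$ has full column rank. Let $a_i$ be the $i$th column of $X(X^\top X)^{-1}D^\top$. The Gram matrix of these vectors is
$$
\Gamma=D(X^\top X)^{-1}D^\top .
$$
Then $C=\sum_i[-a_i,a_i]$. Since $a_i^\top X\beta=(D\beta)_i$, its faces are
$$
\sum_{i:\,s_i\neq0}s_ia_i+\sum_{i:\,s_i=0}[-a_i,a_i],\qquad s=\operatorname{sign}(D\beta),\quad\beta\in\mathbb R^p. \tag{3.4}
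$$
Every face is centrally symmetric, so its facets come in opposite pairs.

**Lemma 3.** *Every minimal bad face is a segment.*

*Proof.* Suppose that a minimal bad face $G$ has dimension at least two. It has at least two pairs of opposite facets, and all its facets are good.

If both facets of some pair have $h\ge0$, then by (2.1) the foot $o_G$ lies between their feet. It then lies in $G$, a contradiction.

So two distinct facets have $h<0$. The foot of each lies in $G$ and is the point nearest to $o_G$ in a half-space containing $G$. Both feet therefore equal the point of $G$ nearest to $o_G$. By (2.1), the two facets have the same outer normal, which is impossible. ∎

**Theorem 2 (Criterion for exactness).** *Suppose that the rows of $D$ are nonzero and pairwise nonparallel. The exact case holds if and only if*
$$
\Big|\sum_{j\ne i}s_j\Gamma_{ij}\Big|\le\Gamma_{ii} \tag{3.5}
$$
*for every $i$ and every $s=\operatorname{sign}(D\beta)$ whose only zero is $s_i$. If $D$ has full row rank, this says that $\Gamma$ is diagonally dominant: $\sum_{j\ne i}|\Gamma_{ij}|\le\Gamma_{ii}$ for all $i$.*

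*Proof.* The segments in (3.4) are $\{\sum_{j\neq i}s_ja_j+\theta a_i:|\theta|\le1\}$. The foot is at $\theta=-\sum_{j\ne i}s_j\Gamma_{ij}/\Gamma_{ii}$. Now apply Lemma 3. If $D$ has full row rank, every sign vector occurs. ∎

Say that a vertex *separates* an edge of a graph if it is not an endpoint and is adjacent to exactly one endpoint.

**Theorem 3 (Graphs).** *The fused lasso on a simple graph is in the exact case if and only if every edge has at most two separating vertices. The connected graphs on $n\ge8$ vertices with this property are:*

- *the path and the cycle;*
- *the complete graph with a matching, possibly empty, removed;*
- *the complete graph with the edges of one path on $3$ or $4$ vertices, or of one cycle on $3$, $4$ or $5$ vertices, removed.*

*On every other connected graph with $n\ge8$, the three-knot formula has selective size one at some step.*

*Proof.* For the edge $\{i,j\}$, the diagonal entry of $\Gamma=DD^\top$ is $2$. When $\beta_i=\beta_j$, the sum in (3.5) equals, up to sign,
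$$
\sum_{l\sim i,\ l\ne j}\operatorname{sign}(\beta_i-\beta_l)-\sum_{l\sim j,\ l\ne i}\operatorname{sign}(\beta_j-\beta_l).
$$
Common neighbors cancel, and the remaining signs can be chosen freely. The largest absolute value is thus the number of separating vertices. The list is derived in Appendix A. ∎

Theorem 2 also applies to regression and to correlated errors.

**Corollary 1.**

(a) *The lasso and LARS are in the exact case if and only if $(X^\top X)^{-1}$ is diagonally dominant. Let $X$ have independent standard normal entries, with $p\to\infty$ and $p^2/n\to c\in(0,\infty)$. The probability of the exact case tends to one if $c<\pi/2$, and to zero if $c>\pi/2$.*

(b) *Let the errors be stationary Gaussian with known positive definite covariance matrix $\Sigma$ and autocovariance $\gamma(j)\to0$. Fit the one-dimensional fused lasso with the loss $\frac12(y-\beta)^\top\Sigma^{-1}(y-\beta)$. The exact case holds for every $n$ if and only if $\gamma$ is convex on $\{0,1,2,\dots\}$.*

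See Appendix B for the proof. For AR(1) errors, the condition in (b) holds precisely when the coefficient is nonnegative.

### 3.5 The first failing step

Let $G$ be a face with center $c$. For a pair of opposite facets with unit normals $\pm e$ and distance $2r$ between them, put $\rho=|e^\top c|/r$. Since $e^\top o_G=0$, the face is bad exactly when some pair has $\rho>1$.

**Proposition 2.** *Suppose that in some bad face of codimension $k^*$, only one pair attains the largest $\rho$. Then the test is exact at all steps $k<k^*$, valid at step $k^*$, and of selective size one for some history of length $k^*+1$.*

*Proof.* The first two claims are Proposition 1. Let $G$ be the given face and $\rho$ its largest ratio. The points $x_\pm=c\pm(c-o_G)/\rho$ lie in the relative interiors of the two facets of the maximizing pair. Let $F$ be the facet containing $x_+$, with outer normal $e$. Then $h(G,F)>0$.

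Put $\tau=(\rho-1)/(\rho+1)$ and $w=\tau(x_+-o_F)$. Then $u_F(\tau)=x_+$ and $u_G(\tau)=x_-$. The vector $e$ is the inner normal of $G$ at $x_-$, so (3.3) holds for $t_0<\tau<t_1$ close to $\tau$.

Every face strictly containing $G$ is good, so none can be reached by an exit. Tracing the history of Lemma 2 backward, we see that all its steps are entries. Its length is $k^*+1$. ∎

For the lasso with active set $A$ and signs $s_A$, the ratios are $|X_j^\top X_A(X_A^\top X_A)^{-1}s_A|$ for $j\notin A$. For nonempty $A$ they are distinct for almost every $X$. So the test first fails one step after the smallest model size at which the irrepresentable inequality $\rho\le1$ is violated.

On a two-dimensional grid with at least five rows and five columns, Proposition 2 applies with $k^*=1$ (see Appendix C). The formula thus has selective size one at the second step.

## 4 Calibration and an example

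### 4.1 Calibration under the null

We first condition only on the event that a given entry occurs somewhere on the path.

**Theorem 4 (Failure for a likely entry).** *Let $X$ have full column rank, and suppose that the exact case does not hold. There are an entry and a family of means $\mu=Mv$ satisfying its null hypothesis such that, as $M\to\infty$:*

- *the solution path makes this entry with probability tending to $1/2$;*
- *given that it does, the rejection probability tends to a limit greater than $\alpha$, for every $\alpha\in(0,1)$.*

*Proof.* By Lemma 3 there is a face $G=\{o_G+\theta e:a\le\theta\le b\}$ with $\|e\|=1$ and $0<a<b$. Consider the entry from $G$ to the vertex $o_G+be$, and take $v\in\operatorname{ri}\mathcal N_G$. Then $e^\top\mu=0$, so the null hypothesis holds and $Z=e^\top y/\sigma$ is standard normal. If $Z<0$, (2.3) shows that the path never visits $G$.

Suppose that $Z>0$ and $0<\lambda\le2\sigma Z/a$. Let $u$ be the point of $G$ nearest to $y/\lambda$. Then $y-\lambda u=Mv+O_p(1)$ uniformly in such $\lambda$. For each vertex $x$ of $C$ outside $G$, the number $v^\top(x-u)$ is a negative constant. So with probability tending to one, $u$ is also the nearest point of $C$ for all such $\lambda$.

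On this event the path reaches $G$ at $\lambda=\sigma Z/a$, makes the entry at $\lambda=\sigma Z/b$, and has no later knot. Since $\omega_k=b$,
$$
T_k=\frac{\Phi(bZ/a)-\Phi(Z)}{\Phi(bZ/a)-1/2}<2\{1-\Phi(Z)\}.
$$
The right side is uniform given $Z>0$, and both sides are continuous in $Z$. The claim follows. ∎

For a graph edge with $\delta\ge3$ separating vertices, one can take $a/b=(\delta-2)/(\delta+2)$. Then (2.8) gives $T_k\le4/(\delta+2)$. At the 5% level, the limiting rejection probability is one whenever $\delta\ge78$.

The next result involves no conditioning.

**Theorem 5 (Unconditional failure).** *Let $\alpha,\varepsilon\in(0,1)$.*

(a) *There are a connected graph and a fixed $k$ such that, for $\mu=0$, step $k$ of the fused lasso path is a split with $T_k\le\alpha$ with probability at least $1-\varepsilon$.*

(b) *There are a design with unit-norm columns and a mean proportional to its first column such that, with probability at least $1-\varepsilon$, LARS selects that column first and has $T_3\le\alpha$. On this event the null hypothesis at step 3 is true.*

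See Appendix D for the proof. Step 3 is the earliest possible in (b). With unit-norm columns, the foot of a facet is $\pm X_j\in C$, so $k^*\ge2$.

### 4.2 A worked example

Take the star with center $0$ and leaves $1,\dots,4$. Let $\sigma=1$ and
$$
(y_0,\dots,y_4)=(0,17,13,11,4).
$$
The leaves split off upward in the order $1,2,3,4$, at the knots $8$, $4.8$, $3.6$ and $0.8$. No blocks merge, and there is no further knot.

At step 4 the statistic is $t=(y_4-y_0)/5$, with $\omega_4=5/\sqrt2$. Once three leaves lie above the center, vertices $0$ and $4$ are fused only for $t\le\lambda\le5t$. They are fused at $\lambda_3=3.6$, so the selection requires $t\ge0.72$. The earlier steps impose nothing stronger.

| Method | Interval for $t$ | $p$-value |
|---|---|---|
| Three-knot formula | $[0,\ 3.6]$ | $0.0047$ |
| Exact truncation | $[0.72,\ 3.6]$ | $0.43$ |

The selection itself guarantees $y_4-y_0\ge3.6$. The observed difference of $4$ is therefore unremarkable, although the formula reports it as highly significant.

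## 5 Concluding remarks

We have characterized the generalized lasso problems for which the three-knot formula controls the selective type I error at every step. They are those whose solution path almost surely has no exits, and on them the formula is exact. Besides the chain, they include the cycle, the complete graph, and the chain fitted by generalized least squares under a convex autocovariance. In every other problem, no reduction of the nominal level restores control at all steps. The truncation limits then have to be computed, for example as in Hyun et al. (2018).

Our knots are those of the fitted signal. The dual path algorithm can produce further knots on graphs with cycles, and we have not studied a formula based on them. The size of the unconditional error on large grids also remains open.

## Appendix

### A Proof of the list in Theorem 3

Paths and cycles satisfy the condition, and they are the only connected graphs with maximum degree at most two.

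In the complement graph, the condition says that the neighborhoods of any two nonadjacent vertices differ in at most two vertices. Suppose that the complement has maximum degree at most two. The condition then holds exactly when every nonisolated vertex of the complement is within distance two of every vertex of degree two. This gives the matchings and the five small graphs in the list.

It remains to consider a connected graph that satisfies the condition and has $n\ge8$ and maximum degree $\Delta\ge3$. We show that its complement has maximum degree at most two.

Let $v$ have degree $\Delta$ and neighborhood $A$. For $a\in A$, let $f(a)$ count its nonneighbors in $A\setminus\{a\}$, and let $g(a)$ count its neighbors at distance two from $v$. The edge $va$ gives $f(a)+g(a)\le2$, and $\deg a\le\Delta$ gives $g(a)\le f(a)$. So $g(a)\le1$. If $g(a)=1$, then $a$ has exactly one nonneighbor $a'$ in $A\setminus\{a\}$.

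Let $w$ be at distance two from $v$ and adjacent to $a\in A$. The vertex $v$ separates $aw$, so $w$ is adjacent to all but at most one vertex of $A\setminus\{a'\}$. Thus $w$ has at least $\Delta-2$ neighbors in $A$. Since $g\le1$, different such $w$ have disjoint sets of neighbors in $A$. There are therefore at most $\Delta/(\Delta-2)$ of them.

Suppose that $w$ has a neighbor $x$ at distance three from $v$. Both $v$ and $x$ separate $aw$. Hence $x$ is the only such neighbor, and $w$ is adjacent to all of $A\setminus\{a'\}$. These $\Delta-1$ vertices separate $wx$. So $\Delta=3$, and $x$ has no neighbor at distance four. Only one such $w$ can exist, together with at most one other vertex at distance two. This gives $n\le7$.

So every vertex is within distance two of $v$, and $n\le1+\Delta+\Delta/(\Delta-2)$. Since $n\ge8$, we obtain $\Delta\ge5$ and $n\le\Delta+2$.

If $n=\Delta+1$, the complement has maximum degree at most two because $f\le2$.

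If $n=\Delta+2$, let $B$ be the set of nonneighbors of $w$ in $A$, so that $|B|\le2$. If $B$ is empty, the complement is a matching. Otherwise each $a\in A\setminus B$ has $a'\in B$, since if not, $v$, $a'$ and a vertex of $B$ would all separate $aw$. There are at least four such $a$, and $f\le2$ on $B$. Hence $B$ has two vertices, each with its own two nonneighbors in $A\setminus B$ and no others in $A$. These two vertices are adjacent and have four separating vertices, a contradiction. ∎

### B Proof of Corollary 1

(a) The first statement is Theorem 2 with $D=I$. The numbers $-\Gamma_{ij}/\Gamma_{ii}$ for $j\neq i$ form the coefficient vector $b^{(i)}$ in the regression of $X_i$ on the other columns $X_{-i}$. So the exact case is the event $\max_i\|b^{(i)}\|_1\le1$.

Given $X_{-i}$, the vector $b^{(i)}$ is $N(0,(X_{-i}^\top X_{-i})^{-1})$. Since $p/n\to0$, all eigenvalues of $X^\top X/n$ are $1+o(1)$ with probability tending to one. The same then holds for every $X_{-i}^\top X_{-i}/n$.

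For such $X_{-i}$, the conditional mean of $\|b^{(i)}\|_1$ tends to $\sqrt{2c/\pi}$. This norm is an $O(\sqrt{p/n})$-Lipschitz function of a standard normal vector, and $p/n=O(1/p)$. Gaussian concentration and a union bound give $\max_i\|b^{(i)}\|_1\to\sqrt{2c/\pi}$ in probability.

(b) Whitening gives a generalized lasso with response $\Sigma^{-1/2}y$ and design $\Sigma^{-1/2}$, so $\Gamma=D\Sigma D^\top$. Put $\delta_j=\gamma(j+1)-2\gamma(j)+\gamma(j-1)$ for $j\ge1$. Then
$$
\Gamma_{il}=-\delta_{|i-l|}\quad(i\ne l),\qquad \Gamma_{ii}=2\{\gamma(0)-\gamma(1)\}=2\sum_{j\ge1}\delta_j .
$$
Diagonal dominance for every $n$ is equivalent to $\sum_j|\delta_j|\le\sum_j\delta_j$, that is, to $\delta_j\ge0$ for all $j$. ∎

### C Proof of the claim for grids

On a graph, a face corresponds to a partition into connected blocks, with a sign on each edge between blocks. By (3.4), its center has coordinates $c_i=\sum_{l\sim i}\operatorname{sign}(\beta_i-\beta_l)$. A pair of opposite facets corresponds to a division of a block $B$ into connected parts $S$ and $B\setminus S$. Its ratio is
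$$
\rho=\frac{\big|\sum_{i\in S}(c_i-\bar c_B)\big|}{\#\{\text{edges between }S\text{ and }B\setminus S\}},
$$
where $\bar c_B$ is the average of $c$ on $B$.

Take the facet of $C$ with blocks $B_1=\{(1,1),(2,1),(2,2)\}$ and its complement $B_2$. Five edges join the two blocks. On $B_1$ the values of $|c_i|$ are $1,1,3$, which give the ratios $2/3$ and $4/3$.

In $B_2$, the only division with one edge isolates $(1,2)$. Since $n\ge25$, its ratio is $2-5/(n-3)>5/3$.

Without $(1,2)$, the block $B_2$ is an L-shaped grid whose arms are at least three vertices wide. A division with two edges must cut two boundary edges of one unit square, so it isolates a convex corner. At the corner $(1,3)$, it also takes $(1,2)$. In each case the numerator is at most $2$, so $\rho\le1$.

Every other division has at least three edges and numerator at most $5$, so $\rho\le5/3$. The largest ratio therefore exceeds one and is attained only once. ∎

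### D Proof of Theorem 5

(a) Take a clique $Q$ on $L$ vertices, a hub $0$ adjacent to $d$ vertices of $Q$, and $r$ leaves attached to the hub. We choose $r$, then $d$, then $L$ large, and set $k=r+3$. The optimality conditions are
$$
y_i-\beta_i=\lambda\sum_{j\sim i}g_{ij},\qquad g_{ij}=-g_{ji}\in[-1,1],\qquad g_{ij}=\operatorname{sign}(\beta_i-\beta_j)\ \text{ if }\beta_i\neq\beta_j .
$$

First consider the limiting problem in which $\beta$ is held at zero on $Q$. With probability tending to one as $r\to\infty$, at least two leaves have observations between $0$ and $y_0$. Fix such data, with distinct nonzero absolute values. By symmetry assume $y_0>0$. Let $y_1<y_2$ be the two smallest positive leaf observations, and put $d'=d-\sum_{i=1}^r\operatorname{sign}(y_i)$. For large $d$, the optimality conditions give the following path.

1. The leaves split off at the $r$ knots $|y_i|$, after which $\beta_i=y_i-\lambda\operatorname{sign}(y_i)$.
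2. The hub splits from $Q$ at $\lambda_{r+1}=y_0/d'$, after which $\beta_0=y_0-\lambda d'$.
3. The hub merges with leaf $1$ at $\lambda_{r+2}=(y_0-y_1)/(d'-1)$.
4. While they are fused, $y_0-y_1=\lambda(d'+1-2g_{10})$. They split when $g_{10}=-1$, at $\lambda_{r+3}=(y_0-y_1)/(d'+3)$.
5. The hub merges with leaf $2$ at $\lambda_{r+4}=(y_0-y_2)/(d'+1)$.

Therefore
$$
\frac{\lambda_{k-1}-\lambda_k}{\lambda_{k-1}-\lambda_{k+1}}\to0\qquad(d\to\infty).
$$
Fix $r$ and $d$ so that, with probability at least $1-\varepsilon/2$, this path occurs and the ratio is below $\alpha/2$.

We now return to the graph and let $L\to\infty$. Solve the problem with $\beta$ constrained to a common value $\beta_Q$ on $Q$, using a common value of $g$ on the $d$ edges from $Q$ to the hub. For $i\in Q$, put $f_i=(y_i-\beta_Q)/\lambda-g_{i0}\mathbf 1\{i\sim0\}$. These numbers sum to zero, so $g_{ij}=(f_i-f_j)/L$ solves the equations within $Q$.

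The range of $y$ on $Q$ is $O_p(\sqrt{\log L})$. Hence, with probability tending to one, $|g_{ij}|<1$ within $Q$ for all $\lambda$ above any fixed positive value. The constrained solution is then the actual solution.

Moreover, $|\beta_Q-\bar y_Q|\le d\lambda/L$, and $\bar y_Q\to0$ in probability. On each segment of the path, the remaining conditions are finitely many affine inequalities in $\lambda$. Their coefficients converge to those of the limiting problem. Each of the first $r+4$ limiting knots is a simple root of just one of these conditions. So the first $r+4$ steps are the same with probability tending to one, and their knots converge. The second bound in (2.8) proves (a).

(b) Let $R$ be a centrally symmetric polygon inscribed in a fixed noncircular ellipse, centered at the origin and contained in the open unit disc. Write $R=\{x\in\mathbb R^2:w_j^\top x\le1\text{ for all }j\}$, with one vector $w_j$ for each side. Then $\|w_j\|>1$. Take as columns the unit vectors
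$$
X_0=(0,0,1)^\top,\qquad X_j=\frac{(2w_j^\top,\ \|w_j\|^2-1)^\top}{\|w_j\|^2+1}.
$$
At $u=(x^\top,1)^\top$, the constraint $|X_j^\top u|\le1$ reads $-\|w_j\|^2\le w_j^\top x\le1$. By the symmetry of $R$, the lower bounds are redundant. So $R\times\{1\}$ is a facet of $C$, with foot $X_0$ in its relative interior.

For $\mu=MX_0$, this facet is $F_1$ with probability tending to one as $M\to\infty$. All later contrasts are then orthogonal to $\mu$.

Let $\xi\in\mathbb R^2$ consist of the first two coordinates of $y$. Its law does not depend on $M$. Within $F_1$, LARS follows $\xi/\lambda$ until it meets a side $F_2$ at a point $u_2$. It then moves along that side to a vertex $u_3$, and $\lambda_4=0$. By (3.1),
$$
\frac{\lambda_3}{\lambda_2}=\frac{\|u_2-o_{F_2}\|}{\|u_3-o_{F_2}\|}.
$$

Let the side lengths of $R$ tend to zero. Then $\|u_3-u_2\|\to0$. The point $u_2$ tends to the point of the ellipse in the direction $\xi$, and $\operatorname{aff}F_2$ tends to the tangent line there. Unless $\xi$ lies on an axis of the ellipse, that point differs from the foot of the tangent line. Thus $\lambda_3/\lambda_2\to1$ almost surely, and (2.8) gives $T_3\le1-\lambda_3/\lambda_2\to0$. Choosing $R$ fine enough and then $M$ large enough proves (b). ∎
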